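\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage[nocompress]{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\tran}{^{\mathsf{T}}}

\begin{document}

\title{\LARGE \bf Finsler Control Contraction Metrics with Lie Brackets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control contraction metric certifies that every trajectory of a control-affine
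system can be tracked. The Finsler theorem of Chaffey and Manchester asks for
contraction orthogonally to the input vector fields, and for a quadratic bound on the
rate at which these fields deform the metric. For complete metrics and unconstrained
inputs, we show that finitely many Lie brackets may be added to the input fields, and
that a linear bound for the resulting list suffices. No smaller power does. This
covers systems that have no control contraction metric in the earlier sense. We also
prove necessity for complete, smooth, strongly convex metrics. When the input Lie
algebra has constant rank, one pointwise inequality holds if and only if all
trajectories, on finite or infinite horizons, can be tracked at a given exponential
rate with overshoot arbitrarily close to one. For analytic input fields of any rank,
we characterize the version of this property that is robust to model errors.
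\end{abstract}

\section{Introduction}\label{intro}

A tracking controller for a nonlinear system must often follow trajectories that are
unknown when it is designed. A control Lyapunov function for one equilibrium is then
of limited use, and one would like a single certificate that is valid for all
trajectories.

Contraction analysis \cite{LS} obtains such certificates from the linearized
dynamics. Manchester and Slotine \cite{MS} turned it into a design method by
introducing Control Contraction Metrics (CCMs). These are Riemannian metrics in which
every displacement orthogonal to the input directions shrinks. Building on the
Finsler-Lyapunov functions of Forni and Sepulchre \cite{FS}, Chaffey and Manchester
\cite[Th.~1]{CM} extended the method to Finsler manifolds. They also observed that
orthogonal contraction alone is not enough, and added the hypothesis that a certain
ratio is bounded.

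CCMs have been developed for robust motion planning \cite{Singh}, for learned
controllers \cite{Tsukamoto, Harapanahalli} and for systems on Lie groups \cite{Wu}.
Differential necessary conditions have been studied for incremental stability
\cite{AJP, KB} and for tracking \cite{Yi}. The CCM conditions in this literature
require contraction orthogonally to the input fields themselves. They therefore fail
whenever the linearization at some equilibrium has an unstable uncontrollable mode.

Such a mode can sometimes be controlled through Lie brackets of the input fields,
which are excited by fast inputs \cite{HH, GZ}. For a fixed equilibrium or target
set, Lyapunov conditions involving brackets were given by Tsinias and Theodosis
\cite{TT} and by Motta and Rampazzo \cite{MR}. We borrow from these works the idea of
decreasing a Lyapunov function over a short manoeuvre when it cannot be decreased
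instantaneously. From \cite[Sec.~IV-A]{MS} we borrow the use of the energy of a
minimal path as that function.

This paper strengthens \cite[Th.~1]{CM} for complete metrics, with unconstrained
inputs as in \cite{CM}. Theorem~\ref{TH1} allows finitely many Lie brackets to be
treated as additional inputs. It replaces the ratio hypothesis, which is a quadratic
bound, by a linear bound, and this exponent is optimal. It also needs only $C^1$
regularity of the drift and of the Finsler-Lyapunov function.

Theorem~\ref{TH2} determines exactly what a complete, smooth, strongly convex metric
can certify. If the input Lie algebra has constant rank, contraction orthogonally to
this algebra is necessary and sufficient for tracking all trajectories, on finite or
infinite horizons, at a given rate with overshoot arbitrarily close to one. For
analytic input fields of any rank, we characterize tracking under model errors. The
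ratio hypothesis is then replaced by a one-sided form of the property that defines
Riemannian and singular Finsler foliations \cite{Reinhart, AAJ}: a geodesic that
arrives orthogonally to the input Lie algebra was orthogonal to it all along.

Section~\ref{notation} fixes notation, and Section~\ref{paths} computes the first
variation of the energy. Section~\ref{synthesis} states the sufficient condition,
constructs the controller and gives examples. Section~\ref{necessity} treats
necessity, and Section~\ref{conclusions} lists what is left open.

\section{Notation and Preliminaries}\label{notation}

Let $\M$ be a connected smooth manifold of dimension $n$ without boundary, and let
$\R^+ = [0,\infty)$. We study the system
\begin{equation}
\dot x = f(x) + B(x)u, \qquad u\in\R^m, \label{dynamics}
\end{equation}
where $f$ is $C^1$ and the columns $b_1,\dots,b_m$ of $B$ are smooth vector fields.
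Inputs are measurable and bounded on bounded intervals. A \emph{target} is a solution
$(x^*,u^*)$ of (\ref{dynamics}) on an interval $\T$, which is either $[0,T]$ or
$\R^+$. Tangent vectors $\delta$ are columns and covectors $\eta$ are rows. The
subscripts $x$, $\delta$, $\eta$ and $s$ on a function denote partial derivatives. As
in \cite{CM}, class $\mathcal K$ functions are locally Lipschitz, strictly increasing
and zero at zero.

\begin{definition}[Finsler structure]
A \emph{Finsler structure} is a continuous function $F:T\M\to\R^+$ that is convex and
positively homogeneous of degree one in $\delta$, and positive for $\delta\ne0$. The
distance $d(y,x)$ is the infimum of $\int_0^1F(c,c_s)\,\rd s$ over absolutely
continuous paths $c$ from $y$ to $x$. We call $F$ \emph{complete} if all forward
balls $\{x: d(y,x)\le r\}$ are compact. We call $F$ \emph{strongly convex} if, for
$\delta\neq0$, it is smooth and $(F^2)_{\delta\delta}$ is positive definite.
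\end{definition}

The distance is continuous and obeys the triangle inequality, but need not be
symmetric. Strongly convex structures are the Finsler metrics of \cite{BCS}. For
them, our notion of completeness is forward geodesic completeness.

\begin{definition}[Finsler-Lyapunov function \cite{FS}]
A \emph{Finsler-Lyapunov function} is a $C^1$ function $V:T\M\to\R^+$ such that
\begin{equation}
c_1F^p\le V\le c_2F^p \label{bounds}
\end{equation}
for a Finsler structure $F$ and constants $0<c_1\le c_2$, $p\ge1$.
\end{definition}

Since $V_\delta(x,0)=0$, (\ref{bounds}) forces $p>1$. The function $V$ need not be
convex or homogeneous in $\delta$. For a $C^1$ vector field $X$, write
\[
\Lie_XV = V_xX+V_\delta\frac{\partial X}{\partial x}\delta
\]
for the derivative of $V$ along the linearized flow of $X$. In this notation,
\cite[Th.~1]{CM} assumes that $f\in C^2$, that $V\in C^\infty$, that
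\begin{equation}
V_\delta B=0\implies \Lie_fV+\sum_iu_i\Lie_{b_i}V<-\alpha(V) \label{old}
\end{equation}
for all $u$ and all $\delta\ne0$, and that the ratios
\begin{equation}
\Lie_{b_i}V\,/\,|V_\delta B|^2 \label{ratio}
\end{equation}
are bounded on compact subsets of $\{\delta\neq0\}$.

Let $\g$ be the Lie algebra generated by $b_1,\dots,b_m$, and let
$\g(x)\subset T_x\M$ be the space of its values at $x$. We say that $\g$ has constant
rank if $\dim\g(x)$ is constant. The covectors that annihilate these spaces form a
closed set $\g^\perp\subset T^*\M$.

\begin{definition}[Unactuated covector]
A covector at $x$ is \emph{unactuated} if it annihilates $T_xS$ for some smooth
embedded submanifold $S\ni x$ to which all the $b_i$ are everywhere tangent. The set
of unactuated covectors is denoted by $\N$.
\end{definition}

\begin{lemma}\label{orbit}
\begin{enumerate}
\item $\N\subset\g^\perp$. Equality holds if $\g$ has constant rank, and also if $\M$
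and the $b_i$ are real analytic.
\item Let $\psi$ be $C^1$ on an open set $U\ni x$, with $\rd\psi(x)\notin\N$. Then
there is a piecewise constant $v:[0,1]\to\R^m$ such that the solution of
$\dot\xi=B(\xi)v$, $\xi(0)=x$, stays in $U$ and has $\psi(\xi(1))<\psi(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Brackets of fields tangent to $S$ are tangent to $S$, which gives the inclusion. In
the two cases listed, every point lies on a submanifold whose tangent spaces are the
spaces $\g(x)$, by the theorems of Frobenius and Nagano \cite{Nagano}. This gives
equality.

Sussmann's orbit theorem \cite{Sussmann}, applied on $U$, states that the points
reachable from $x$ within $U$ by piecewise constant $v$ form an immersed submanifold
to which the $b_i$ are tangent. A small neighbourhood $S$ of $x$ in this submanifold
is embedded. By assumption, $\rd\psi(x)$ does not vanish on $T_xS$. Hence $\psi$
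takes a value below $\psi(x)$ on $S$.
\end{proof}

Finally, an \emph{upper support} of a function $W$ at a point is a $C^1$ function
$\psi\ge W$, defined near that point and equal to $W$ at it.

\section{Contraction Along Minimal Paths}\label{paths}

We measure the tracking error by the least energy of a path from the target to the
state. As $V$ need not be convex, we first replace $V(x,\cdot)$ by its convex
envelope $L(x,\cdot)$. Since $V$ is continuous and superlinear in $\delta$, the
function $L$ is continuous and
\begin{equation}
L(x,\delta)=\min\sum_{k=0}^n\theta_kV(x,\delta_k), \label{envelope}
\end{equation}
where the minimum is over all convex combinations $\delta=\sum_k\theta_k\delta_k$.
Minimizers can be selected measurably \cite[Ch.~IX]{ET}. Define
\[
E(y,x)=\inf\int_0^1L(c,c_s)\,\rd s
\]
over absolutely continuous paths from $y$ to $x$. The next result uses classical
arguments from the calculus of variations. We prove it because of the low regularity.

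\begin{proposition}\label{PROP1}
Let $V$ be a Finsler-Lyapunov function with $F$ complete. Then $E$ is lower
semicontinuous and $c_1d^p\le E\le c_2d^p$. For all $y\ne x$ there are a Lipschitz
path $c$ from $y$ to $x$, a Lipschitz covector field $\eta$ along $c$, and a
measurable convex combination $c_s=\sum_k\theta_k\delta_k$, with the following
properties.
\begin{enumerate}
\item $E(y,x)=\int_0^1\sum_k\theta_kV(c,\delta_k)\,\rd s$. For almost all $s$ and all
$k$, we have $\eta=V_\delta(c,\delta_k)$ and
\begin{equation}
\kappa E(y,x)\le V(c,\delta_k)\le\kappa^{-1}E(y,x), \label{speed}
\end{equation}
where $\kappa>0$ depends only on $c_1$, $c_2$ and $p$.
\item For every $C^1$ vector field $X$ and almost all $s$,
\begin{equation}
\frac{\rd}{\rd s}\bigl(\eta X(c)\bigr)=\sum_k\theta_k\,\Lie_XV(c,\delta_k).
\label{EL}
\end{equation}
\item $E$ has an upper support at $(y,x)$ whose differential there is
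$(-\eta(0),\eta(1))$.
\end{enumerate}
\end{proposition}

\begin{proof}
As $F^p$ is convex, $L$ also satisfies (\ref{bounds}). The bounds on $E$ follow from
Jensen's inequality and from parametrizing paths at constant speed.

Take a sequence of paths with bounded energy and convergent endpoints. By
completeness they stay in one compact set. A subsequence therefore converges
uniformly, and weakly in $W^{1,p}$ in charts along the limit path. By Tonelli's
theorem, the integral of a continuous nonnegative function that is convex in the
velocity is lower semicontinuous under this convergence \cite[Ch.~VIII]{ET}. Hence
$E$ is lower semicontinuous and its infimum is attained.

Let $c$ be a minimizer, and decompose $c_s$ measurably as in (\ref{envelope}). If a
weight is zero, replace its vector by one that has positive weight. Let $\eta(s)$ be
a subgradient of $L(c,\cdot)$ at $c_s$. The affine function
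$L(c,c_s)+\eta(\delta-c_s)$ lies below $V(c,\delta)$, and the two functions have the
same weighted average over the $\delta_k$. They therefore agree at each $\delta_k$,
so $\eta=V_\delta(c,\delta_k)$. In particular the subgradient is unique and
measurable, and $L(c,\cdot)$ is differentiable at $c_s$. Moreover,
\[
e(s):=\eta c_s-L(c,c_s)=\max_\delta\,\bigl(\eta\delta-V(c,\delta)\bigr),
\]
and each $\delta_k$ attains this maximum.

Write $\asymp$ for equality up to positive factors that depend only on $c_1,c_2,p$.
Put $\nu=\max\{\eta\delta:F(c,\delta)\le1\}$. By (\ref{bounds}),
$e\asymp\nu^{p/(p-1)}$ and
\[
0\le e\le\nu F(c,\delta_k)-c_1F(c,\delta_k)^p.
\]
If $\nu>0$, this gives $e/\nu\le F(c,\delta_k)\le(\nu/c_1)^{1/(p-1)}$. If $\nu=0$, it
gives $\delta_k=0$. In both cases $V(c,\delta_k)\asymp e$. In particular, $e$ is
integrable.

We claim that $e$ is constant. Let $\phi$ be bounded and measurable with mean zero.
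For small $a$, the change of parameter $s\mapsto\int_0^s(1+a\phi)$ turns $c$ into a
path of energy
\[
\int_0^1(1+a\phi)\,L\Bigl(c,\frac{c_s}{1+a\phi}\Bigr)\rd s.
\]
The integrand is convex in $a$ and bounded by a multiple of the integrable function
$F(c,c_s)^p$. Its derivative at $a=0$ is $-\phi e$. Dominated convergence and
minimality give $\int_0^1\phi e\,\rd s=0$, which proves the claim. Integrating
$V(c,\delta_k)\asymp e$ now gives $E(y,x)\asymp e$, and (\ref{speed}) follows. Thus
the points $(c,\delta_k)$ stay in a compact subset of $\{\delta\ne0\}$, and $c$ is
Lipschitz.

Next take finitely many smooth compactly supported fields $X_j$ and smooth functions
$\phi_j$ on $[0,1]$. For a parameter vector $a$, let $\Phi^a(s,\cdot)$ be the
time-one flow of $\sum_ja_j\phi_j(s)X_j$. By (\ref{envelope}), the energy of the path
$\Phi^a(s,c(s))$ is at most
\[
J(a)=\int_0^1\sum_k\theta_kV\bigl(\Phi^a,\Phi^a_x\delta_k+\Phi^a_s\bigr)\rd s,
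\]
where $\Phi^a$ and its derivatives are evaluated at $(s,c(s))$. The function $J$ is
$C^1$, $J(0)=E(y,x)$, and
\[
\frac{\partial J}{\partial a_j}(0)=\int_0^1\Bigl(\phi_j\sum_k\theta_k
\Lie_{X_j}V(c,\delta_k)+\phi_j'\,\eta X_j\Bigr)\rd s.
\]
If the $\phi_j$ vanish at both ends, $J$ is minimal at $0$. This proves (\ref{EL}) in
the sense of distributions for smooth $X$. Its right side is bounded, so $\eta$ has a
Lipschitz representative. In coordinates, $\eta_s=\sum_k\theta_kV_x(c,\delta_k)$, and
the product rule gives (\ref{EL}) for all $C^1$ fields.

For general $\phi_j$, the derivative above now equals $[\phi_j\,\eta X_j]_0^1$.
Choose $n$ fields that form a basis at $y$, with $\phi_j=1-s$, and $n$ fields that
form a basis at $x$, with $\phi_j=s$. The map
$a\mapsto(\Phi^a(0,y),\Phi^a(1,x))$ is then a local diffeomorphism at $0$. Composing
$J$ with its inverse gives the required upper support.
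\end{proof}

If $F$ is strongly convex and $V=F^2$, then $E=d^2$, the path $c$ is a minimizing
geodesic, and $\delta_k=c_s$. We call $\eta=V_\delta(c,c_s)$ the \emph{momentum} of a
geodesic. In this case (\ref{EL}) is the Euler-Lagrange equation, and it holds along
every geodesic.

\section{Control Synthesis}\label{synthesis}

Identity (\ref{EL}) makes no distinction between an input field and a Lie bracket of
input fields. This suggests admitting brackets in the hypotheses as well.

\begin{theorem}\label{TH1}
Let $V$ be a Finsler-Lyapunov function with $F$ complete. Let $G=(g_1,\dots,g_q)$ be
a finite list of elements of $\g$ that includes $b_1,\dots,b_m$. Suppose that, for
$\delta\ne0$,
\begin{equation}
V_\delta G=0\implies\Lie_fV\le-\alpha(V), \label{H1}
\end{equation}
and that on each compact subset of $\{\delta\ne0\}$ there is a constant $C$ with
\begin{equation}
|\Lie_{g_j}V|\le C\,|V_\delta G|,\qquad j=1,\dots,q. \label{H2}
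\end{equation}
Fix a target, an initial state $x(0)$ and $\epsilon>0$, and put
$d_0=d(x^*(0),x(0))$.
\begin{itemize}
\item If $\alpha(s)=\lambda s$ with $\lambda\ge0$, there is an input whose solution
exists on $\T$ and satisfies
\begin{equation}
d(x^*(t),x(t))\le(1+\epsilon)\Bigl(\frac{c_2}{c_1}\Bigr)^{1/p}e^{-\lambda t/p}d_0.
\label{estimate}
\end{equation}
\item If $\alpha$ is of class $\mathcal K$, there is an input whose solution exists
on $\T$, satisfies (\ref{estimate}) with $\lambda=0$ and, when $\T=\R^+$, has
$d(x^*(t),x(t))\to0$.
\end{itemize}
\end{theorem}

These conclusions give the three forms of universal controllability in
\cite[Th.~1]{CM}. The hypotheses of that theorem imply (\ref{H1}) and (\ref{H2}) with
$G=B$. Indeed, where $V_\delta B=0$, the validity of (\ref{old}) for all $u$ forces
$\Lie_{b_i}V=0$. Elsewhere, a bound on (\ref{ratio}) gives (\ref{H2}), since
$V_\delta B$ is bounded on compact sets.

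Completeness is not assumed in \cite{CM}, where the controlled path is taken to exist
for all time. It cannot simply be omitted here. The system $\dot x=-x$ on
$\R^2\setminus\{(1,0)\}$, with $B=0$ and $V=|\delta|^2$, satisfies (\ref{H1}) and
(\ref{H2}), yet the solution from $(2,0)$ leaves the manifold.

\subsection{Control Construction}\label{construction}

We describe the controller in a form that will also serve in
Section~\ref{necessity}. A \emph{model error of size} $\omega\ge0$ is a $C^1$ vector
field $w$ with $F(x,w(x))\le\omega$ for all $x$. The state then obeys
\begin{equation}
\dot x=f(x)+w(x)+B(x)u, \label{perturbed}
\end{equation}
while targets still obey (\ref{dynamics}).

Let $W:\M^2\to\R^+$ be lower semicontinuous, and bounded above and below by positive
multiples of one positive power of $d$. Fix $\epsilon>0$, $\omega\geq0$, a continuous
function $R:\R^+\to\R^+$ and a $C^1$ function $r:\R^+\to(0,\infty)$. At its sample
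times, the controller keeps $(t,x^*,x)$ in the closed set
\[
Z=\{(t,y,x)\in\R^+\times\M^2:W(y,x)\le r(t)\}.
\]

A \emph{step} consists of an open set $O\subset\R^+\times\M^2$, a duration $\tau>0$
and a piecewise constant input of that duration, with the following property. Start
at any $(t,x^*,x)\in O$ and apply this input. Then, for every $u^*$ with $|u^*|\le R$
and every model error of size $\omega$, both solutions exist for time $\tau$, we have
$W<(1+\epsilon)r$ throughout, and $W<r$ at the end. The controller is as follows.
\begin{enumerate}
\item Offline, choose a sequence of steps whose sets $O_1,O_2,\dots$ cover $Z$. Set
$t_0=0$.
\item At time $t_k$, find the least $j$ with $(t_k,x^*(t_k),x(t_k))\in O_j$.
\item Apply the input of that step until $t_{k+1}=t_k+\tau_j$, and repeat from 2).
\end{enumerate}
It uses neither $w$ nor $u^*$, only the bounds $\omega$ and $R$.

\begin{proposition}\label{PROP2}
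Let $\beta:(0,\infty)\to\R$ satisfy $\dot r>-\beta(r)$. Suppose that at each $(y,x)$
with $y\ne x$, the function $W$ has an upper support with differential
$(-\eta_0,\eta_1)$ such that either $\eta_1\notin\N$, or
\begin{equation}
\begin{gathered}
\eta_0B(y)=0,\\
\eta_1(f(x)+w)-\eta_0f(y)\le-\beta(W(y,x))
\end{gathered}\label{alternative}
\end{equation}
for all $w\in T_x\M$ with $F(x,w)\le\omega$. Then the controller above exists. For
every target with $|u^*|\le R$, every model error of size $\omega$ and every $x(0)$
with $W(x^*(0),x(0))\le r(0)$, the controlled solution exists on $\T$ and satisfies
\[
W(x^*(t),x(t))\le(1+\epsilon)r(t).
\]
\end{proposition}

\begin{proof}
The function $W$ is upper semicontinuous. This follows from the upper supports off
the diagonal, and from the bound by a power of $d$ on it.

Fix $z=(t,y,x)\in Z$. We construct a step with $z\in O$. Let $Q$ be a neighbourhood
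of $z$, relatively compact in a product of charts, on which $W<(1+\epsilon)r$. On $Q$
the admissible values of $u^*$ and $w$ are bounded. Consequently, with $u=0$, all
solutions that start close enough to $z$ remain in any prescribed neighbourhood of
$z$ for a common positive time.

\emph{Case 1: $W(y,x)<r(t)$.} Shrink $Q$ so that $W<r$ on $Q$, and apply $u=0$ for a
short time.

In the remaining cases $W(y,x)=r(t)>0$, so $y\neq x$. Let $\psi$ be the given upper
support, and shrink $Q$ so that $W\le\psi$ on it.

\emph{Case 2: $\eta_1\in\N$.} Take $u=0$. By (\ref{alternative}), the derivative of
$\psi-r$ along the dynamics at $z$ is at most
\[
-\beta(r(t))-\dot r(t)=:-2\sigma<0
\]
for all admissible $u^*$ and $w$. These range over compact sets, so after shrinking
$Q$ the derivative is at most $-\sigma$ on $Q$. Choose $\tau$ and $O$ so that
solutions from $O$ stay in $Q$ for time $\tau$. Then shrink $O$ so that
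$\psi-r<\sigma\tau$ on it. At the end of the step, $W\le\psi<r$.

\emph{Case 3: $\eta_1\notin\N$.} Apply Lemma~\ref{orbit} to $\psi(y,\cdot)$. We
obtain $v$ and $\xi$ such that $(t,y,\xi(s))\in Q$ for $s\in[0,1]$ and
$\psi(y,\xi(1))<r(t)$. Apply the input $v(s)/\tau$ at elapsed time $\tau s$. In the
variable $s$, the triple of time, target and state has velocity
\[
(0,\,0,\,Bv(s))+O(\tau)
\]
on $Q$, uniformly in $u^*$ and $w$. By Gronwall's inequality, it converges uniformly
to $(t,y,\xi(s))$ as $\tau\to0$ and the starting point tends to $z$. For small $\tau$
and $O$ it therefore stays in $Q$ and ends with $W\le\psi<r$.

The sets $O$ cover $Z$, and by second countability countably many suffice. So the
controller exists, and by induction all its sample points lie in $Z$.

It remains to show that the sample times do not accumulate. For $T\in\T$, the sample
points with $t_k\le T$ lie in
\[
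\{(t,y,x)\in Z:t\le T,\ y\in x^*([0,T])\}.
\]
This set is compact, because it is closed, $d(y,x)$ is bounded on it and $F$ is
complete. It is covered by $O_1,\dots,O_J$ for some $J$. Only these steps are
selected up to time $T$, so the durations have a positive lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TH1}]
If $x(0)=x^*(0)$, take $u=u^*$. Otherwise we apply Proposition~\ref{PROP2} with
$W=E$, $\omega=0$ and any continuous $R\ge|u^*|$.

Fix $y\ne x$, take the objects of Proposition~\ref{PROP1}, and suppose that
$\eta(1)\in\N$. The Lipschitz row vector $h(s)=\eta(s)G(c(s))$ vanishes at $s=1$, by
Lemma~\ref{orbit}. For almost all $s$ and every $k$, we have
$V_\delta(c,\delta_k)G=h$. Hence (\ref{speed}), (\ref{EL}) and (\ref{H2}) give
$|h_s|\le C'|h|$ for a constant $C'$. By Gronwall's inequality, $h$ vanishes on
$[0,1]$.

In particular $\eta(0)B(y)=0$, and (\ref{H1}) applies at $(c,\delta_k)$. Integrating
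(\ref{EL}) with $X=f$ gives
\[
\eta(1)f(x)-\eta(0)f(y)\le-\int_0^1\sum_k\theta_k\alpha(V(c,\delta_k))\,\rd s.
\]
Thus (\ref{alternative}) holds, with $\beta(s)=\lambda s$ in the first case of the
theorem and, by (\ref{speed}), with $\beta(s)=\alpha(\kappa s)$ in the second.

Put $E_0=E(x^*(0),x(0))>0$ and
\begin{equation}
\mu(t)=1+\epsilon(1-e^{-t}). \label{mu}
\end{equation}
In the first case take $r=\mu e^{-\lambda t}E_0$. Then $\dot r>-\lambda r$, and we
obtain
\begin{equation}
E(x^*(t),x(t))\le(1+\epsilon)^2e^{-\lambda t}E_0. \label{energy}
\end{equation}
In the second case let $r$ solve $\dot r=-\beta(r)/2$, $r(0)=E_0$. As $\beta$ is of
class $\mathcal K$, this solution is positive and decreases to zero, and we obtain
$E\le(1+\epsilon)r$. In both cases the theorem follows from
$c_1d^p\le E\le c_2d^p$, after decreasing $\epsilon$.
\end{proof}

\begin{remark}
If $G=B$, $\alpha(s)=\lambda s$ and (\ref{H1}) is strict, as in \cite{CM}, then
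(\ref{estimate}) can be achieved with $\epsilon=0$. Let $\psi$ be the upper support
at the initial pair. If $\eta(1)B\ne0$, a suitable large constant input gives
$\dot\psi<-\lambda\psi$ for a short time. If $\eta(1)B=0$, the proof above shows that
$u=0$ does so. Hence $E<e^{-\lambda t}E_0$ on some interval $(0,\tau]$. The margin at
time $\tau$ absorbs the factor $(1+\epsilon)^2$ when (\ref{energy}) is applied from
then on.
\end{remark}

Even without brackets, the passage from a quadratic to a linear bound matters,
because the linear bound is often automatic.

\begin{corollary}\label{COR}
Let $V$ be a Finsler-Lyapunov function with $F$ complete. Suppose that $B$ has
constant rank and that, for $\delta\ne0$, $V$ is $C^2$ and $V_{\delta\delta}$ is
positive definite. Then (\ref{old}) alone implies the conclusions of
Theorem~\ref{TH1}.
\end{corollary}

\begin{proof}
Locally, relabel so that $b_1,\dots,b_l$ is a basis of the range of $B$. The
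functions $h_j=V_\delta b_j$, $j\le l$, have independent derivatives
$V_{\delta\delta}b_j$ in $\delta$. They are therefore part of a $C^1$ coordinate
system. By (\ref{old}), each $C^1$ function $\Lie_{b_i}V$ vanishes where
$h_1=\dots=h_l=0$. This gives (\ref{H2}) with $G=B$ locally, and hence on compact
sets.
\end{proof}

\begin{example}
Rescale the input in \cite[Ex.~1]{CM} to obtain
\[
\dot x_1=x_1+(2+\sin x_2)u,\qquad\dot x_2=-x_2,
\]
and let $V=|\delta|^2$. Then $V_\delta B=2\delta_1(2+\sin x_2)$ and
$\Lie_{b_1}V=2\delta_1\delta_2\cos x_2$, so (\ref{ratio}) is unbounded near
$\delta_1=0$. However, (\ref{old}) holds with $\alpha(s)=s$, and
Corollary~\ref{COR} applies.
\end{example}

\begin{example}
The exponent one in (\ref{H2}) cannot be lowered. Following \cite[Ex.~3]{CM}, which
is the case $k=2$, consider $\dot x=-x+x^ku$ on $\R$ with $V=\delta^2$ and an integer
$k\ge2$. Then (\ref{old}) holds with $\alpha(s)=s$, and
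\[
|\Lie_{b_1}V|=2k|x|^{k-1}\delta^2\le C\,|V_\delta B|^{1-1/k}
\]
on compact sets. Yet no input moves $x(0)=0$ towards the target $x^*=1$, $u^*=1$.
\end{example}

\section{Necessary and Sufficient Conditions}\label{necessity}

We now fix a metric and ask exactly when its distance can be contracted at a given
rate. A model error has the meaning given in Section~\ref{construction}.

\begin{theorem}\label{TH2}
Let $F$ be complete and strongly convex, let $V=F^2$ and let $\lambda\ge0$. Consider
the following statements.
\begin{itemize}
\item[(a)] For every target, on a finite or infinite interval, every
$x(0)\ne x^*(0)$ and every $\epsilon>0$, some solution of (\ref{dynamics}) from
$x(0)$ satisfies on $\T$
\[
d(x^*(t),x(t))\le(1+\epsilon)e^{-\lambda t}d_0.
\]
\item[(b)] For all data as in (a), every $\omega\ge0$ and every model error of size
$\omega$, some solution of (\ref{perturbed}) from $x(0)$ satisfies
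$d(x^*(t),x(t))\le(1+\epsilon)r_0(t)$ on $\T$, where
\[
r_0(t)=e^{-\lambda t}d_0+\omega\int_0^te^{-\lambda s}\,\rd s.
\]
\item[(c)] If the momentum of a geodesic lies in $\N$ at one parameter value, it does
so at all earlier values. In addition,
\begin{equation}
V_\delta\in\N\implies\Lie_fV\le-2\lambda V. \label{drift}
\end{equation}
\item[(d)] For all $u\in\R^m$ and all $\delta\ne0$,
\begin{equation}
V_\delta\in\g^\perp\implies\Lie_fV+\sum_iu_i\Lie_{b_i}V\le-2\lambda V.
\label{pointwise}
\end{equation}
\end{itemize}
If $\g$ has constant rank, all four statements are equivalent. If $\N$ is closed, in
particular if $\M$ and the $b_i$ are analytic, then (b) and (c) are equivalent.
\end{theorem}

Condition (\ref{pointwise}) is the non-strict form of (\ref{old}), with $B$ replaced
by its Lie algebra on the left of the implication. No ratio appears, and $B$ itself
may change rank. The function $r_0$ is the usual disturbance bound of contraction
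analysis \cite{LS, Singh}.

The proof uses a result of Alves and Javaloyes
\cite[Th.~3.5, Cor.~3.6, Rem.~3.7]{AJ}. Let $S$ be a smooth embedded submanifold, let
$x_0\in S$, and put $\rho(y)=\inf_{x\in S}d(y,x)$. Then $\rho$ is smooth on
$U_0\setminus S$ for some open $U_0\ni x_0$. Moreover, let $\gamma$ be a unit speed
geodesic with $\gamma(0)=x_0$ whose momentum there annihilates $T_{x_0}S$. Then
$\rho(\gamma(-\ell))=\ell$ for all small $\ell>0$.

\begin{proof}[Proof of Theorem~\ref{TH2}]
Clearly (b) implies (a). If $\g$ has constant rank, then $\N=\g^\perp$ is closed. It
therefore suffices to prove the three claims below.

\smallskip
\emph{Claim 1: (c) implies (b).} Apply Proposition~\ref{PROP2} with $W=d=\sqrt E$. By
Proposition~\ref{PROP1}, there is an upper support with $\eta_0=\eta(0)/(2d)$ and
$\eta_1=\eta(1)/(2d)$, where $\eta$ is the momentum of a minimizing geodesic $c$. If
$\eta_1\in\N$, then $\eta(s)\in\N$ on $[0,1]$. Hence $\eta_0B=0$, and (\ref{EL}) and
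(\ref{drift}) give $\eta_1f-\eta_0f\le-\lambda d$. Also
$\eta_1=F_\delta(x,c_s(1))$, so $\eta_1w\le F(x,w)$. Thus (\ref{alternative}) holds
with $\beta(s)=\lambda s-\omega$. With $\mu$ as in (\ref{mu}), the function
$r=\mu r_0$ satisfies $\dot r>-\beta(r)$. This gives (b), after decreasing
$\epsilon$.

\smallskip
\emph{Claim 2: (c) follows from (a) if $\g$ has constant rank, and from (b) if $\N$
is closed.} Let $\gamma$ be a unit speed geodesic with momentum $\eta$, and suppose
that $\eta(0)\in\N$. Put $x_0=\gamma(0)$. We choose coordinates $(\xi,\zeta)$ near
$x_0$, a neighbourhood $U$ of $x_0$ that is relatively compact in their domain, and a
model error $w$, with two properties.
\begin{itemize}
\item The submanifold $S=\{x\in U:\zeta(x)=0\}$ contains $x_0$, and $\eta(0)$
annihilates $T_{x_0}S$.
\item Every solution of (\ref{perturbed}) that starts on $S$ satisfies
$|\zeta(x(t))|\le Ct$ while it stays in $U$, with $C$ independent of the input.
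\end{itemize}
In the constant rank case, take $w=0$ and Frobenius coordinates, so that
$\rd\zeta\,B=0$. In the other case, straighten the submanifold in the definition of
$\N$, and take a compactly supported $w$ equal to $-f$ on $U$. The $b_i$ are tangent
to $S$, so solutions then remain on $S$ while in $U$.

Let $\rho$ and $U_0$ be as above. Choose $a>0$ so that the forward ball $K_0$ of
radius $2a$ about $x_0$ lies in $U$. Shrink $U_0$ so that $d(x_0,y)<a$ and
$d(y,x_0)<a$ for $y\in U_0$. The triangle inequality gives
\begin{equation}
\rho(y)-\rho(x)\le d(y,x), \label{triangle}
\end{equation}
so $F+\rd\rho\ge0$ over $U_0\setminus S$. If $\rho$ decreases at unit rate along a
unit vector $\delta$ at $y\in U_0\setminus S$, then $\delta$ minimizes
$F(y,\cdot)+\rd\rho(y)$. Hence $F_\delta(y,\delta)=-\rd\rho(y)$, and by strong
convexity this determines $\delta$. In particular, for small $\ell>0$,
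\begin{equation}
\rd\rho(\gamma(-\ell))=-\tfrac12\eta(-\ell). \label{drho}
\end{equation}

We first use fast targets to show that
\begin{equation}
\rd\rho\,B=0\quad\text{on }U_0\setminus S. \label{integral}
\end{equation}
Fix $y\in U_0\setminus S$. Then $\rho(y)<a$, and the infimum defining $\rho(y)$ is
attained on the compact set $S\cap K_0$. Let $x(0)$ be a minimizer. Fix $i$ and a
small real $\sigma$, and let $y_\sigma$ be the image of $y$ under the flow of $b_i$
for time $\sigma$. On $[0,\tau]$, consider the target from $y$ with
$u_i^*=\sigma/\tau$ and all other inputs zero. For small $\tau$ it stays in $U_0$,
and $x^*(\tau)\to y_\sigma$ as $\tau\to0$.

Track this target with $\epsilon=\tau$. Then $d(x^*(t),x(t))\le\rho(y)+o(1)<a$ on
$[0,\tau]$, so $x(t)\in K_0\subset U$. It follows that $\zeta(x(\tau))\to0$, and
hence $\rho(x(\tau))\to0$. Applying (\ref{triangle}) at time $\tau$ and letting
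$\tau\to0$ gives $\rho(y_\sigma)\le\rho(y)$. This holds for both signs of $\sigma$,
which proves (\ref{integral}).

By (\ref{drho}) and (\ref{integral}), the level set of $\rho$ through $\gamma(-\ell)$
is locally a hypersurface to which the $b_i$ are tangent, and $\eta(-\ell)$
annihilates its tangent space. Thus $\eta(-\ell)\in\N$ for all small $\ell>0$. The
same argument applies at any parameter value at which $\eta\in\N$. Since $\N$ is
closed, the first assertion of (c) follows.

We next use a slow target to prove (\ref{drift}). Put $y=\gamma(-2\ell)$ and
$z=\gamma(-\ell)$, so that $d(y,z)=\ell$. Take $\ell$ so small that the forward ball
$K$ of radius $3\ell/2$ about $y$ lies in $U_0$. It misses $S$, because
$\rho(y)=2\ell$. On $[0,\tau]$, take the target from $y$ with $u^*=0$. Track it from
$x(0)=z$, with no model error and $\epsilon=\tau^2$. Then $d(y,x(t))\le\ell+o(1)$ as
$\tau\to0$, so $x(t)\in K$. By (\ref{integral}),
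\begin{equation}
\frac{\rd}{\rd t}\rho(x(t))=(\rd\rho\,f)(x(t)), \label{slow}
\end{equation}
whatever the input. In particular $\rho(x(t))=\ell+O(\tau)$.

Let $z'$ be a limit of points $x(t)$ with $0\le t\le\tau\to0$. Then $d(y,z')\le\ell$
and $\rho(z')=\ell$. By (\ref{triangle}), $d(y,z')=\ell$, and $\rho$ decreases at
unit rate along a minimizing unit speed geodesic from $y$ to $z'$. This geodesic
therefore has the same velocity at $y$ as $\gamma$, so $z'=z$. Hence $x(t)\to z$
uniformly as $\tau\to0$.

Put $\varphi(s)=\eta(s)f(\gamma(s))$. By (\ref{drho}) and (\ref{slow}),
\[
\rho(x^*(\tau))-\rho(x(\tau))
=\ell+\frac\tau2\bigl(\varphi(-\ell)-\varphi(-2\ell)\bigr)+o(\tau).
\]
By (\ref{triangle}), the left side is at most $(1+\tau^2)e^{-\lambda\tau}\ell$.
Therefore $\varphi(-\ell)-\varphi(-2\ell)\le-2\lambda\ell$. By (\ref{EL}), $\varphi$
has the continuous derivative $\Lie_fV(\gamma,\gamma_s)$. Dividing by $\ell$ and
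letting $\ell\to0$ gives $\Lie_fV(x_0,\gamma_s(0))\le-2\lambda$. This is
(\ref{drift}) for unit vectors, and the general case follows by homogeneity.

\smallskip
\emph{Claim 3: (c) and (d) are equivalent if $\g$ has constant rank.} Assume (c), and
let $V_\delta(x,\delta)\in\N$. Along the geodesic that arrives at $x$ with velocity
$\delta$, each $\eta b_i$ vanishes. By (\ref{EL}), $\Lie_{b_i}V(x,\delta)=0$.
Together with (\ref{drift}), this gives (d).

Conversely, (d) gives (\ref{drift}), and it gives $\Lie_{b_i}V=0$ wherever
$V_\delta\in\N$. Let $H(x,\eta)=\max_\delta(\eta\delta-V(x,\delta))$. This function
is smooth for $\eta\ne0$. At $\eta=V_\delta$ we have $H=V$, $H_\eta=\delta$ and
$H_x=-V_x$. Let $\hat X$ be the cotangent lift of a field $X$, given by $\dot x=X$
and $\dot\eta=-\eta\,\partial X/\partial x$. The lift preserves brackets, and
\begin{equation}
\hat XH=-\Lie_XV,\qquad\hat X(\eta Y)=\eta[X,Y]. \label{lift}
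\end{equation}

By the second identity, $\hat g$ is tangent to the subbundle $\N=\g^\perp$ for every
$g\in\g$. Hence the elements $g\in\g$ with $\hat gH=0$ on $\N\setminus0$ form a Lie
subalgebra. By the first identity it contains the $b_i$, so it equals $\g$.

Now let $G=(g_1,\dots,g_l)$ be a local frame of the spaces $\g(x)$, chosen from $\g$.
The smooth functions $\hat g_jH$ vanish where $\eta G=0$. The entries of $\eta G$ are
part of a coordinate system, so locally $|\hat g_jH|\le C|\eta G|$. Along a geodesic,
(\ref{EL}) then gives $|(\eta G)_s|\le C'|\eta G|$. By Gronwall's inequality, the
closed set of parameter values with $\eta\in\N$ is also open. This proves (c).
\end{proof}

\begin{remark}
By (\ref{lift}), condition (\ref{pointwise}) reads
\[
\Bigl(\hat f+\sum_iu_i\hat b_i\Bigr)H\ge2\lambda H\quad\text{on }\g^\perp.
\]
The set $\g^\perp$ does not depend on the metric, so this is a linear inequality in
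$H$. The dual formulation of \cite[Sec.~III-B]{MS} thus carries over. For
$V=\delta\tran P(x)^{-1}\delta$ it is the linear matrix inequality
\[
N\tran\bigl(-\partial_{f+Bu}P+AP+PA\tran+2\lambda P\bigr)N\le0,
\]
where $A=\partial(f+Bu)/\partial x$ and the rows of $N\tran$ span the annihilator of
$\g(x)$.
\end{remark}

\begin{example}\label{unicycle}
Let the lateral position of a unicycle drive an overdamped inverted pendulum. On
$\M=\R^4$,
\begin{align*}
\dot x_1&=u_1\cos x_3, & \dot x_2&=u_1\sin x_3,\\
\dot x_3&=u_2, & \dot x_4&=\sin x_4+x_2.
\end{align*}
The first three coordinate directions span $\g(x)$. Take
\[
V=\delta_1^2+(\delta_2+2\delta_4)^2+\delta_3^2+\delta_4^2.
\]
Then $V_\delta\in\g^\perp$ means $\delta_1=\delta_3=0$ and $\delta_2=-2\delta_4$. At
such points $\Lie_{b_i}V=0$ and $\Lie_fV=2(\cos x_4-2)V$. By Theorem~\ref{TH2}, every
target can be tracked in this metric at rate $\lambda=1$ with overshoot arbitrarily
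close to one. No larger rate has this property.

On the other hand, no Finsler-Lyapunov function $\tilde V$ satisfies (\ref{old}),
even with $\alpha=0$. At $x=0$ and $u=0$, the covector $\eta=(0,1,0,1)$ has
$\eta B=0$ and $\eta A=\eta$. Let $\delta$ maximize $\eta\delta-\tilde V(0,\delta)$.
The maximum is attained and positive, because $p>1$. Then $\tilde V_\delta=\eta$, so
$\tilde V_\delta B=0$, while $\Lie_f\tilde V=\eta\delta>0$.

This system also shows that $\epsilon$ cannot be zero in Theorem~\ref{TH2}. Take the
target $x^*=0$, $u^*=0$, and let $x(0)=(0,5,0,-2)$. The differential of
$d(0,\cdot)^2$ at $x(0)$ is $(0,2,0,0)$, which annihilates $f$ and $B$ there. Every
bounded input therefore gives $d(0,x(t))=d_0+O(t^2)$.

Nor can the input be proportional to the error. Suppose that $|x(t)|$ and $|u(t)|$
were both at most $Ce^{-\lambda t}|x(0)|$, for fixed $C,\lambda>0$ and all $x(0)$.
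Since $|\dot x_2|\le|u_1||x_3|$, we would have $|x_2(0)|\le C^2|x(0)|^2/(2\lambda)$.
This is false for small nonzero $x(0)$ on the $x_2$-axis.
\end{example}

\begin{example}\label{singular}
Without constant rank, (a) need not imply (c). Consider $\dot x=(1,0)+|x|^2u$ on the
Euclidean plane, with $u\in\R^2$. The nonzero unactuated covectors are exactly those
at the origin, so (c) fails. However, every polygonal curve that avoids the origin is
a trajectory, and $u=0$ leaves the origin at once. Curves built in this way
approximate $x^*(t)+e^{-\lambda t}(x(0)-x^*(0))$ to within any positive continuous
tolerance. So (a) holds for every $\lambda$.
\end{example}

\section{Conclusions}\label{conclusions}

On a complete Finsler manifold with unconstrained inputs, Lie brackets of the input
fields may be counted as inputs in the CCM conditions, and the ratio hypothesis of
\cite{CM} may be replaced by a linear bound. For a smooth strongly convex metric and
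an input Lie algebra of constant rank, a single pointwise inequality is necessary and
sufficient for tracking at a given rate with overshoot arbitrarily close to one.

Our controller comes from a covering argument and has no closed formula. It chooses
its own sample times, depends on the initial error and on a bound for $u^*$, and may
use large, rapidly switching inputs. Example~\ref{unicycle} rules out a linear gain
bound in general, and we have not determined the best possible bound on the input.
Example~\ref{singular} leaves a second question open, namely how to characterize
tracking without model errors when the input Lie algebra changes rank.

\end{document}
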